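# HOW MUCH INTERNAL DATA DOES SELFISH FEDERATED LEARNING NEED?

Claude

*Autonomous unpublished manuscript*

**Sublinear Bounds for Strongly Convex Generalized Linear Models and Minimax Rates for Gaussian Least Squares**

## ABSTRACT

In selfish federated learning, a stakeholder with $n$ internal samples buys gradients from $N$ external clients to fit $d\ge N$ parameters. We ask how many internal samples it needs to come within a factor $\rho$ of the best client reweighting, in distance to its own optimum. Losses are smooth and strongly convex, external gradients are exact, and the internal and external condition numbers $\kappa_I,\kappa_E$ are fixed but arbitrary.

For smooth generalized linear models with sub-Gaussian inputs and any $\rho>\rho_\infty=(\kappa_E+1)/(2\sqrt{\kappa_E})$, we reach any fixed additive error with $O(N^{1/k}d^{1-1/k})$ samples and $O(N\log n)$ gradients. Here $k$ is independent of $N$ and $d$. Local training needs order $d$ samples.

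For Gaussian least squares with unknown covariance, we determine the minimax rate, and hence the best $k$, outside an explicit countable set of critical ratios. It is attained by matching external gradients to $k$ internal Chebyshev steps. The lower bound holds for large $N$ and covers every procedure that makes at most $e^{cN}$ queries to the external losses, which need not be quadratic. For $\rho<\rho_\infty$, no such procedure improves on the rate of local training.

## 1 INTRODUCTION

A federation of $N$ clients with losses $l_1,\dots,l_N$ can train a whole family of models,

$$\theta_{\mathbf w}=\arg\min_{\theta\in\mathbb R^d}\ l_{\mathbf w}(\theta),\qquad l_{\mathbf w}=\sum_{j=1}^N\mathbf w_jl_j, \tag{1}$$

one for each probability vector $\mathbf w$. In *selfish federated learning* (Anonymous), a stakeholder wants the model that best serves its own internal clients. That work asks whether the stakeholder's benefit can be guaranteed. Its algorithm, VaRSeL, chooses weights in each round so that the weighted gradient imitates the internal one.

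Family (1) has at most $N$ degrees of freedom, so about $N$ internal samples should identify a good member. The two natural ways to find it both have a defect. Exhaustive search trains exponentially many models. Gradient matching is cheap, but it can stall even when some $\theta_{\mathbf w}$ equals the internal optimum, because losses with the same minimizer can have orthogonal gradients. This leaves a basic question: *With an affordable number of external gradients, how much internal data does the stakeholder need to compete with the best reweighting?*

**Comparisons with related approaches** Table 1 gives the answer when a perfect reweighting exists. For Gaussian least squares with both condition numbers equal to $4$, $9$, $16$ or $25$, the optimal sample size is respectively of order

$$N,\qquad N^{1/2}d^{1/2},\qquad N^{1/3}d^{2/3},\qquad N^{1/4}d^{3/4}.$$

Table 1: Cost of a fixed small error when some $\theta_{\mathbf w}$ is the internal optimum, in the setting of Section 3.

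| Approach | Internal samples | External queries |
|---|---|---|
| Local training (Gaussian least squares) | $\Theta(d)$ | $0$ |
| Exhaustive search (Mansour et al., 2021; Proposition 7) | $O(N)$ | $e^{O(N)}$ |
| **Theorem 4** (generalized linear models) | $O(N^{1/k}d^{1-1/k})$, some $k$ | $O(N\log n)$ |
| **Corollary 6** (Gaussian least squares, non-critical condition numbers) | $\Theta(N^{1/k}d^{1-1/k})$, explicit $k$ | any budget from $CN\log n$ to $e^{cN}$ |

**Our contributions** First, we introduce Lookahead Selfish Learning (LaSeL), which matches external gradients to several steps of internal training. When $n\ll d$, these steps produce a model dominated by noise. Its *mean* is accurate, however, and projection onto the external gradients removes most of the noise.

Second, for smooth, strongly convex generalized linear models with sub-Gaussian inputs, we prove that LaSeL saves a power of $d/N$ in internal data. This holds at every pair of condition numbers and every ratio above $\rho_\infty$.

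Finally, for Gaussian least squares, we prove matching lower bounds at all non-critical ratios. They allow raw access to the internal data, unlimited computation, and $e^{cN}$ external queries.

## 2 RELATED WORKS

### 2.1 REWEIGHTING FOR A TARGET CLIENT

**Weighted gradients** VaRSeL belongs to a line of work that trades the bias of a weighted gradient against its variance (Chayti et al., 2021; Philippenko et al., 2025; Kiselman & Levy, 2026). Tupitsa et al. (2024) compete with the clients that share the target distribution. These guarantees are useful when some weighted gradient is close to the internal one. We need only a weighted *minimizer* to be close to the internal one.

Gradient matching also appears in Ren et al. (2018) and Killamsetty et al. (2021), and VaRSeL already allows accumulated updates in place of gradients. Our contribution is to identify which updates to use and what they achieve.

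**Searching over mixtures** Mansour et al. (2021) validate over a cover of the simplex. Their statistical penalty is dimension-free, but the cover is exponential in $N$. Wegel et al. (2026) minimize the target risk over the sources' Pareto frontier. Das et al. (2026) analyze bilevel data mixing with several inner steps on the source losses. Our extra steps are on the target loss.

### 2.2 ESTIMATION WITH FEWER SAMPLES THAN PARAMETERS

Kong & Valiant (2018) estimate the explained variance of a linear model from $d^{1-1/k}$ samples and prove related lower bounds. They combine polynomial approximation with unbiased products of independent samples, and our lookahead routines borrow this idea. Lu (2026) studies linear functionals under unknown covariance when $n$ and $d$ are proportional. These works estimate scalars. We recover the whole model, using directions discovered adaptively through external queries.

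## 3 PROBLEM FORMULATION

**Internal and external clients** Let $\mathcal F(\kappa)$ be the class of $1$-strongly convex, $\kappa$-smooth functions on $\mathbb R^d$. Fix $\kappa_I,\kappa_E>1$, and let $N\le d$.

The internal clients share one distribution, and we pool their data into $n$ independent pairs $S=((x_i,y_i))_{i\le n}$. Their population loss $l$ lies in $\mathcal F(\kappa_I)$, and its minimizer satisfies $\|\theta^*\|\le1$. External client $j$ holds an arbitrary fixed loss $l_j\in\mathcal F(\kappa_E)$, such as its regularized empirical loss.

A *procedure* sees $S$, makes at most $Q$ adaptive queries $(j,\theta)\mapsto(l_j(\theta),\nabla l_j(\theta))$, and outputs any $\hat\theta\in\mathbb R^d$. It may be randomized and knows the parameters of the problem class. We consider two internal models.

**Assumption 1** (Gaussian least squares) *The input is $x\sim\mathcal N(0,\Sigma)$ with unknown $I\preceq\Sigma\preceq\kappa_II$. The label is $y=\langle x,\theta^*\rangle+\xi$ with independent $\xi\sim\mathcal N(0,1)$, and $l(\theta)=\frac12\mathbb E(y-\langle x,\theta\rangle)^2$.*

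**Assumption 2** (Generalized linear model) *We have $l(\theta)=\mathbb E\,\phi(\langle x,\theta\rangle,y)+\frac\nu2\|\theta\|^2$, with known $\phi$ and $\nu\in[0,B]$. The second derivative $\phi''$ in the first argument is bounded by $B$ and is $B$-Lipschitz in that argument. For all $h\in\mathbb R^d$ and $q\ge1$,*

$$\|\langle x,h\rangle\|_{L^q}\le B\sqrt q\,\|h\|,\qquad\|\phi'(\langle x,\theta^*\rangle,y)\|_{L^4}\le B.$$

Assumption 2 includes Assumption 1 and, after rescaling, ridge-regularized logistic regression. The model may be misspecified.

**Ultimate objective** Let $\mathrm{OPT}=\min_{\mathbf w}\|\theta_{\mathbf w}-\theta^*\|$. For a given ratio $\rho$, we seek the smallest $\varepsilon$ such that

$$\mathbb E\|\hat\theta-\theta^*\|\le\rho\,\mathrm{OPT}+\varepsilon \tag{2}$$

on every instance. Positive constants $c,C$ may change between occurrences. They may depend on $\kappa_I,\kappa_E,\rho,B,k$, but never on $n,N,d$.

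## 4 LASEL: LOOKAHEAD SELFISH LEARNING

### 4.1 REWEIGHTING VIA LOOKAHEAD

> **Strategy.** *Match the external gradients to an estimate of the displacement $\theta-\theta^*$. The estimate needs to be accurate only along the $N$ directions those gradients span.*

Let $T_k$ be the Chebyshev polynomial of degree $k$. Define angles in $(0,\pi/2]$ by

$$\sin\beta=\frac{\kappa_E-1}{\kappa_E+1},\qquad\sin\alpha_k=\frac1{T_k\big(\frac{\kappa_I+1}{\kappa_I-1}\big)}\quad(k\ge0).$$

Our results are expressed through

$$\rho_k=\begin{cases}1/\cos(\alpha_k+\beta)&\text{if }\alpha_k+\beta<\pi/2,\\ \infty&\text{otherwise,}\end{cases}\qquad\lambda_k(n)=\frac Nn\Big(1+\frac dn\Big)^{k-1}.$$

Thus $\rho_0=\infty$, and $\rho_k$ decreases to $\rho_\infty=1/\cos\beta=(\kappa_E+1)/(2\sqrt{\kappa_E})$.

Let $\Pi_\theta$ be the Euclidean projection onto the cone generated by $\nabla l_1(\theta),\dots,\nabla l_N(\theta)$. The following lemma shows that matching can stall only at a competitive model.

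**Lemma 1.** *Let $0\le\alpha<\pi/2-\beta$ and $\Delta=\theta-\theta^*$. If $\|g-\Delta\|\le\sin\alpha\,\|\Delta\|$, then*

$$\cos(\alpha+\beta)\|\Delta\|\le\mathrm{OPT}+\frac2{\cos\alpha}\|\Pi_\theta g\|.$$

A *lookahead of order $k$, angle $\alpha$ and slack $\eta$* takes a model $\theta$ and a batch size $b$. It uses $kb$ fresh internal samples and returns $\hat g$ satisfying

$$\|\mathbb E\hat g-A\Delta\|\le\eta\|\Delta\|,\qquad\operatorname{Cov}(\hat g)\preceq\frac{C_0}b\Big(1+\frac db\Big)^{k-1}(1+\|\Delta\|^2)I. \tag{3}$$

Here $C_0\ge1$ is a constant, and $A$ is a symmetric matrix, depending only on the instance, with $\|A-I\|\le\sin\alpha$.

**Algorithm 1** Lookahead Selfish Learning (LaSeL)

**Input:** a lookahead, phase lengths $R_1,R_2$, batch sizes $b_t$.

1. Set $\theta^0=0$.
2. For $t=0,\dots,R_1+R_2-1$:
   - Query $\nabla l_j(\theta^t)$ for every $j$.
   - Run the lookahead at $(\theta^t,b_t)$ to obtain $\hat g^t$.
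   - Choose $\mathbf w^t\in\arg\min_{\mathbf w\ge0}\|\sum_j\mathbf w_j\nabla l_j(\theta^t)-\hat g^t\|$.
   - Set $\theta^{t+1}=\theta^t-\frac12\sum_j\mathbf w_j^t\nabla l_j(\theta^t)$.
3. Return $\theta^t$ for a uniformly random $t\in\{R_1,\dots,R_1+R_2-1\}$.

### 4.2 CONVERGENCE ANALYSIS

**Lemma 2.** *Let $0\le\alpha<\pi/2-\beta$ and $\rho>1/\cos(\alpha+\beta)$. There is $\eta_0\in(0,1]$, depending only on $\alpha,\beta,\rho$, with the following property. Given a lookahead of any order $k$, angle $\alpha$ and slack at most $\eta_0$, LaSeL with the schedule of Appendix A.3 uses at most $n$ samples and $CN\log(2n)$ queries, and satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|\le\rho\,\mathrm{OPT}+C\sqrt{\min\{1,\lambda_k(n)\}}. \tag{4}$$

The two lookaheads of Section 4.3 give our upper bounds.

**Theorem 3** (Least Squares). *Under Assumption 1, for every $k\ge1$ and $\rho>\rho_k$, LaSeL achieves (4) with at most $CN\log(2n)$ queries.*

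**Theorem 4** (Generalized Linear Models). *Under Assumption 2, for every $\rho>\rho_\infty$ there is $k=k(\kappa_I,\kappa_E,\rho,B)$ such that LaSeL achieves (4) with at most $CN\log(2n)$ queries.*

In both cases, (2) holds once $n\ge Cn_k(\varepsilon)$, where

$$n_k(\varepsilon)=\frac N{\varepsilon^2}+\Big(\frac N{\varepsilon^2}\Big)^{1/k}d^{1-1/k}.$$

The proofs use regularity only of the mixture being compared with. For arbitrary differentiable $l_j$, they give (4) with $\|\theta_{\mathbf w}-\theta^*\|$ in place of OPT whenever $l_{\mathbf w}\in\mathcal F(\kappa_E)$.

### 4.3 TWO LOOKAHEAD ROUTINES

**Chebyshev steps** Write

$$\pi_k(t)=\sin\alpha_k\cdot T_k\Big(\frac{\kappa_I+1-2t}{\kappa_I-1}\Big)=\prod_{i=1}^k(1-t/t_i). \tag{5}$$

Its roots lie in $[1,\kappa_I]$, and $|\pi_k|\le\sin\alpha_k$ on that interval. Starting from $\vartheta_0=\theta$, take $k$ minibatch gradient steps with step sizes $1/t_i$, each on a fresh batch. Return $\hat g=\theta-\vartheta_k$.

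**Branching steps** A nonlinear $\phi'$ would turn the large noise of the local iterates into bias. We therefore approximate it by a polynomial and evaluate each monomial on independent copies of the iterate. Appendix A.5 shows that for each $\epsilon_0>0$ there are a degree $p\ge1$ and coefficients $c_a(t,y)$ with

$$\Big|\phi'(t+s,y)-\sum_{a=0}^pc_a(t,y)s^a\Big|\le\epsilon_0|s|e^{|s|}\quad\text{for all }t,s,y. \tag{6}$$

Here $c_0=\phi'$, while $p$ and $\max_{a\ge1}|c_a|$ are bounded in terms of $B$ and $\epsilon_0$.

Let $\bar\theta$ be the projection of $\theta$ onto the unit ball, and put $\delta_0=0$. To generate $\delta_{i+1}$, generate independent copies $\delta^{(1)},\dots,\delta^{(p)}$ of $\delta_i$, take a fresh batch $\mathcal B$ of size $b$, and set

$$\delta_{i+1}=\delta^{(1)}-\frac1{\kappa_I}\Big[\nu(\bar\theta+\delta^{(1)})+\frac1b\sum_{(x,y)\in\mathcal B}x\sum_{a=0}^pc_a(\langle x,\bar\theta\rangle,y)\prod_{j=1}^a\langle x,\delta^{(j)}\rangle\Big]. \tag{7}$$

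At a constant depth $H$, return $\hat g=\theta-\bar\theta-\delta_H$.

## 5 LOWER BOUNDS

### 5.1 THE MINIMAX RATE FOR LEAST SQUARES

Define

$$\mathcal R(\rho)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \big[\mathbb E\|\hat\theta-\theta^*\|-\rho\,\mathrm{OPT}\big],$$

where procedures have $n$ samples and $Q$ queries, and instances satisfy Assumption 1.

**Theorem 5** (Minimax Rate). *Fix $\kappa_I,\kappa_E>1$ and $\rho\ge1$ with $\rho\notin\{\rho_1,\rho_2,\dots\}\cup\{\rho_\infty\}$. Put*

$$\lambda=\begin{cases}\lambda_k(n)&\text{if }\rho_k<\rho<\rho_{k-1},\\ d/n&\text{if }\rho<\rho_\infty.\end{cases}$$

*There are $c,C>0$ such that, for all $n\ge1$ and $C\le N\le d$,*

$$\mathcal R(\rho)\le C\sqrt{\min\{1,\lambda\}}\quad\text{if }Q\ge CN\log(2n),$$

$$\mathcal R(\rho)\ge c\sqrt{\min\{1,\lambda\}}\quad\text{if }Q\le e^{cN}.$$

In particular, the threshold $\rho_\infty$ in Theorem 4 cannot be lowered in general.

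**Corollary 6** (Perfect Reweighting). *Under Assumption 1, suppose that*

$$\chi=\frac{\log\kappa_E}{2\log\frac{\sqrt{\kappa_I}+1}{\sqrt{\kappa_I}-1}}$$

*is not an integer, and let $k=\lceil\chi\rceil$. Let $C\le N\le d$ and $0<\varepsilon\le c$. To achieve expected error $\varepsilon$ on all instances with $\mathrm{OPT}=0$, it suffices to have $n\ge Cn_k(\varepsilon)$ samples and $CN\log(2n)$ queries. Every procedure with at most $e^{cN}$ queries needs $n\ge cn_k(\varepsilon)$.*

The case $k=1$ is ordinary gradient matching. It occurs when $(\sqrt{\kappa_I}-1)(\sqrt{\kappa_E}-1)<2$, which is the condition of Strang (1962) for the symmetrized product of two positive definite matrices to be positive definite.

### 5.2 THE ROLE OF THE QUERY BUDGET

The dependence on $d$ in Corollary 6 is caused by the limit on queries. The covering method of Mansour et al. (2021) removes it at exponential cost.

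**Proposition 7.** *Under Assumption 1, for each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,\kappa_I,\kappa_E$, such that $C_\varepsilon N$ samples and $e^{C_\varepsilon N}$ queries give expected error at most $\varepsilon$ whenever $\mathrm{OPT}=0$.*

## 6 CONCLUSIONS AND REMARKS

For the strongly convex generalized linear models of Section 3, a selfish stakeholder can compete with the best reweighting at any ratio above $\rho_\infty$, using few gradients and an internal sample sublinear in $d$ when $N\ll d$. For Gaussian least squares and non-critical ratios above $\rho_\infty$, Chebyshev lookahead is rate-optimal among procedures with subexponentially many queries.

The results have limits. We have not optimized the exponent in Theorem 4, and its order $k$ can be very large. The critical ratios remain open. The lower bound concerns query access to non-quadratic external losses, so it does not cover clients that disclose their data. LaSeL contacts every external client in each round, and we report no experiments.

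## REFERENCES

Anonymous. Rethinking client reweighting for selfish federated learning. Manuscript under double-blind review.

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.

E. M. Chayti, S. P. Karimireddy, S. Stich, N. Flammarion, and M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 1979.

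K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.

Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis*, 1982.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

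C. Philippenko, B. Le Bars, K. Scaman, and L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

M. Ren, W. Zeng, B. Yang, and R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.

W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 1962.

N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050, 2024.

T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997, 2026.

## APPENDIX

**Roadmap of Appendix** Section A proves the upper bounds. Section B proves Theorem 5 and Corollary 6. Section C treats exhaustive search.

## A PROOF OF CONVERGENCE RESULTS

### A.1 PRELIMINARIES

For $f\in\mathcal F(\kappa)$, the map $\mathrm{id}-\frac2{\kappa+1}\nabla f$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz, and $\mathrm{id}-\frac1\kappa\nabla f$ is $(1-\frac1\kappa)$-Lipschitz.

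The projection $\Pi$ onto a closed convex cone satisfies $\langle z-\Pi z,\Pi z\rangle=0$ and

$$\|\Pi z-\Pi z'\|^2+\|(z-\Pi z)-(z'-\Pi z')\|^2\le\|z-z'\|^2. \tag{8}$$

Moreover $\Pi z=\Pi Pz$, where $P$ is the orthogonal projection onto the span of the cone.

### A.2 PROOF OF LEMMA 1

*Proof.* Write $\Pi=\Pi_\theta$ and define

$$h(z)=\cos\beta\,\|z-\Pi z\|-\sin\beta\,\|\Pi z\|.$$

By (8) and Cauchy–Schwarz, $h$ is $1$-Lipschitz.

Let $z=\theta-\theta_{\mathbf w}$ for an optimal $\mathbf w$. The vector $\frac2{\kappa_E+1}\nabla l_{\mathbf w}(\theta)$ belongs to the cone and lies within $\sin\beta\,\|z\|$ of $z$. Hence $\|z-\Pi z\|\le\sin\beta\,\|z\|$, and orthogonality gives $h(z)\le0$. Therefore $h(\Delta)\le\mathrm{OPT}$.

Assume $\Delta\ne0$, and write $\|\Pi\Delta\|=\|\Delta\|\sin\psi$ with $\psi\in[0,\pi/2]$. Then $h(\Delta)=\|\Delta\|\cos(\psi+\beta)$, which settles the case $\psi\le\alpha$. If $\psi>\alpha$, then

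$$\cos(\alpha+\beta)-\cos(\psi+\beta)\le2\sin\frac{\psi-\alpha}2=\frac{\sin\psi-\sin\alpha}{\cos\frac{\psi+\alpha}2}\le\frac{2(\sin\psi-\sin\alpha)}{\cos\alpha},$$

where the last step uses concavity of the cosine on $[0,\pi/2]$. Finally, $\|\Pi\Delta\|\le\|\Pi g\|+\|g-\Delta\|$ gives $(\sin\psi-\sin\alpha)\|\Delta\|\le\|\Pi g\|$. □

### A.3 PROOF OF LEMMA 2

*Proof.* Let $F(\theta)=\frac12\Delta^{\mathrm T}A\Delta$ and $g=A\Delta$. Then $\frac{1-\sin\alpha}2\|\Delta\|^2\le F\le\|\Delta\|^2$.

**One round.** The update is $\theta^+=\theta-\frac12\Pi\hat g$. Put $e=P(\hat g-g)$. By Section A.1,

$$\langle g,\Pi\hat g\rangle=\|\Pi\hat g\|^2-\langle e,\Pi\hat g\rangle,\qquad\|\Pi\hat g-\Pi g\|\le\|e\|.$$

Since $A\preceq2I$,

$$\begin{aligned}F(\theta^+)&\le F(\theta)-\tfrac14\|\Pi\hat g\|^2+\tfrac12\|e\|\|\Pi\hat g\|\\&\le F(\theta)-\tfrac18\|\Pi\hat g\|^2+\tfrac12\|e\|^2\\&\le F(\theta)-\tfrac1{16}\|\Pi g\|^2+\|e\|^2.\end{aligned} \tag{9}$$

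The projection $P$ has rank at most $N$ and is determined before the fresh samples are used. Put $\Lambda_t=C_0\lambda_k(b_t)$. If $\Lambda_t\le\eta_0^2$, then (3) gives

$$\mathbb E[\|e\|^2\mid\theta]\le2\eta_0^2\|\Delta\|^2+\Lambda_t. \tag{10}$$

Set $\omega=\cos^2\alpha\cos^2(\alpha+\beta)/384$. Squaring Lemma 1 yields $\frac1{16}\|\Pi g\|^2\ge3\omega\|\Delta\|^2-\mathrm{OPT}^2$. Require $2\eta_0^2\le\omega$. Then $F_t=\mathbb EF(\theta^t)$ satisfies

$$F_{t+1}\le(1-2\omega)F_t+\mathrm{OPT}^2+\Lambda_t. \tag{11}$$

**The schedule.** Let $b=\lfloor n/C_1\rfloor$ for a large constant $C_1$, and put $\Lambda=C_0\lambda_k(b)$. If $b=0$ or $\Lambda>\eta_0^2$, return $0$ without running any round. In that case $\lambda_k(n)\ge c$, so (4) holds.

Otherwise, let $R_1$ be the largest integer with $\Lambda(1-\omega)^{-R_1}\le\eta_0^2$, and let $R_2=\lceil\eta_0^{-2}\rceil$. Use

$$b_t=\lceil b(1-\omega)^{(R_1-t)/k}\rceil\quad(t<R_1),\qquad b_t=b\quad(t\ge R_1).$$

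Since $\lambda_k(sb)\le s^{-k}\lambda_k(b)$ for $0<s\le1$, the first phase has $\Lambda_t\le\Lambda(1-\omega)^{t-R_1}\le\eta_0^2$. The same bound shows that the unrounded batch sizes are at least $1$, so rounding at most doubles them. The total number of samples is therefore at most $C_1b\le n$ for a suitable $C_1$. Also $R_1\le C\log(2n)$, because $\Lambda\ge1/n$.

**The error.** We have $F_0\le1$ and $(1-\omega)^{R_1+1}<\Lambda/\eta_0^2$. Unrolling (11) and summing the geometric series gives

$$F_t\le\frac{\mathrm{OPT}^2}{2\omega}+C\Lambda\qquad(t\ge R_1).$$

Now sum (9) over the second phase and use (10). With $g^t=A(\theta^t-\theta^*)$,

$$\frac1{R_2}\sum_{t=R_1}^{R_1+R_2-1}\mathbb E\|\Pi_{\theta^t}g^t\|^2\le C'\eta_0^2\,\mathrm{OPT}^2+C\Lambda,$$

where $C'$ depends only on $\alpha$ and $\beta$. Lemma 1 and Jensen's inequality give

$$\cos(\alpha+\beta)\,\mathbb E\|\hat\theta-\theta^*\|\le\Big(1+\frac{2\sqrt{C'}\eta_0}{\cos\alpha}\Big)\mathrm{OPT}+C\sqrt\Lambda.$$

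Choose $\eta_0$ so that the factor multiplying OPT is at most $\rho\cos(\alpha+\beta)$. Since $\Lambda\le C\min\{1,\lambda_k(n)\}$, this proves (4). □

### A.4 PROOF OF THEOREM 3

*Proof.* With $\Delta_i=\vartheta_i-\theta^*$, the Chebyshev steps obey

$$\Delta_i=(I-\Sigma/t_i)\Delta_{i-1}+\Xi_i,$$

where the $\Xi_i$ are martingale differences. A single-sample gradient is $x(\langle x,\Delta_{i-1}\rangle-\xi)$, so Gaussian fourth moments give

$$\mathbb E\,\Xi_i\Xi_i^{\mathrm T}\preceq\frac Cb(1+\mathbb E\|\Delta_{i-1}\|^2)I.$$

Taking traces and inducting, $1+\mathbb E\|\Delta_i\|^2\le C(1+d/b)^i(1+\|\Delta\|^2)$.

The vector $\Delta_k-\mathbb E\Delta_k$ is a sum of the uncorrelated $\Xi_i$, each multiplied by a deterministic matrix of bounded norm. This proves the covariance bound in (3). The mean is $\mathbb E\hat g=(I-\pi_k(\Sigma))\Delta$, so the lookahead has angle $\alpha_k$ and slack $0$. Apply Lemma 2. □

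### A.5 PROOF OF THEOREM 4

*Proof.* Take $\eta_0$ from Lemma 2 with $\alpha=0$. We verify (3) for the branching routine with $A=I$.

**Approximation.** Consider the continuous functions with $h(s)e^{-|s|}\to0$ at infinity, under the norm $\sup_s|h(s)|e^{-|s|}$. It is classical that polynomials are dense in this space. Indeed, a functional annihilating them is given by a measure $e^{-|s|}\mu(ds)$ with $\mu$ finite and signed. Its Fourier transform is analytic in a strip and has all derivatives zero at the origin, so $\mu=0$.

By Arzelà–Ascoli, the $B$-Lipschitz functions bounded by $B$ form a totally bounded subset. Hence one finite list of polynomials approximates all of them within $\epsilon_0$. The function

$$h_{t,y}(s)=\int_0^1\phi''(t+zs,y)\,dz$$

belongs to this subset, and $\phi'(t+s,y)=\phi'(t,y)+sh_{t,y}(s)$. Replacing $h_{t,y}$ by the first suitable polynomial in the list proves (6).

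**Mean.** Write $\bar\delta_i=\mathbb E\delta_i$. Given $x$, the product in (7) has mean $\langle x,\bar\delta_i\rangle^a$, by independence of the copies. Whenever $\|\bar\delta_i\|\le4$, inequality (6), Hölder's inequality and the sub-Gaussian bound give

$$\bar\delta_{i+1}=\bar\delta_i-\frac{\nabla l(\bar\theta+\bar\delta_i)+e_i}{\kappa_I},\qquad\|e_i\|\le C_B\epsilon_0\|\bar\delta_i\|,$$

where $C_B$ depends only on $B$. Choose $\epsilon_0=\eta_0/(4C_B)$.

Put $r_i=\|\bar\theta+\bar\delta_i-\theta^*\|$, so that $r_0\le\min\{2,\|\Delta\|\}$. If $r_i\le r_0$, then $\|\bar\delta_i\|\le2r_0\le4$, and

$$r_{i+1}\le(1-1/\kappa_I)r_i+\frac{\eta_0r_0}{2\kappa_I}\le r_0.$$

By induction, $r_H\le((1-1/\kappa_I)^H+\eta_0/2)r_0$. For a suitable constant $H\ge1$, we obtain $\|\mathbb E\hat g-\Delta\|=r_H\le\eta_0\|\Delta\|$.

**Covariance.** Let $v_i=\|\operatorname{Cov}(\delta_i)\|$ and $M_i=1+\mathbb E\|\delta_i\|^2\le17+dv_i$. Fix a unit vector $h$. In direction $h$, the $a=0$ term of (7) has variance at most $C/b$, by the moment bounds and $|\phi''|\le B$. For $a\ge1$, consider

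$$U=\langle h,x\rangle\,c_a(\langle x,\bar\theta\rangle,y)\prod_{j\le a}\langle x,\delta^{(j)}\rangle.$$

Given the copies, Hölder's inequality bounds its second moment by $C\prod_{j\le a}\|\delta^{(j)}\|^2$. Thus the expected conditional variance of its batch average is at most $CM_i^p/b$.

Its conditional mean is a multilinear form in the copies, bounded by $C\prod_{j\le a}\|\delta^{(j)}\|$. By the Efron–Stein inequality, this form has variance at most $Cv_iM_i^{p-1}$. The remaining terms of (7) contribute at most $Cv_i$. Consequently

$$v_{i+1}\le C\big(M_i^p/b+v_iM_i^{p-1}\big).$$

Generating $\delta_i$ uses $k_i$ batches, where $k_0=0$ and $k_{i+1}=pk_i+1$. Induction over $i\le H$ gives

$$v_i\le\frac Cb(1+d/b)^{k_i-1},\qquad M_i\le C(1+d/b)^{k_i}.$$

The routine is therefore a lookahead of order $k_H$, and Lemma 2 applies. □

## B PROOF OF LOWER BOUNDS

We construct external losses that reveal nothing until a query correlates with a hidden plane. We then show that the internal sample cannot supply such a query, even with exponentially many attempts.

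### B.1 PRELIMINARIES

We use three standard facts.

**(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr(|\langle u,\theta\rangle|>\gamma\|\theta\|)\le2e^{-m\gamma^2/2}$ (Ball, 1997).

**(F2)** For smooth positive $p$ on the unit sphere of $\mathbb R^D$, with the uniform probability measure, $\operatorname{Ent}(p)\le\frac1{2(D-1)}\int\|\nabla p\|^2/p$. Here $\nabla$ is the tangential gradient (Mueller & Weissler, 1982).

**(F3)** The singular values of an $n\times m$ standard Gaussian matrix, $n\le m$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

**Lemma 8.** *Let $u$ be uniform on the unit sphere of an $m$-dimensional subspace. Suppose a list of at most $\frac12e^{m\gamma^2/4}$ vectors is computed from $S$ and independent randomness. The probability that some listed $\theta$ satisfies $|\langle u,\theta\rangle|>\gamma\|\theta\|$ is at most $4(I(u;S)+1)/(m\gamma^2)$.*

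*Proof.* If $u$ and $S$ were independent, (F1) would bound the probability by $q=e^{-m\gamma^2/4}$. Data processing shows that the true probability $p$ satisfies $p\log(1/q)\le I(u;S)+\log2$. □

### B.2 THE EXTERNAL LOSSES

For orthonormal $u,v$, define

$$\mathcal Z_\gamma=\{\theta:\langle u,\theta\rangle^2+\langle v,\theta\rangle^2\le\gamma^2\|\theta\|^2\}.$$

Hiding a perturbation from queries follows the tradition of Nemirovski & Yudin (1983). Here it must be done with no loss in the angle $\beta$.

**Lemma 9.** *Fix $\psi\in[0,\beta)$, and let $\gamma>0$ be sufficiently small in terms of $\psi,\beta$. For any orthonormal $u,v$ and $p=s(\cos\psi\,u+\sin\psi\,v)$ with $s>0$, there is a function $f$ that vanishes on a neighborhood of $\mathcal Z_\gamma$, has a $(\sin\beta)$-Lipschitz gradient, and satisfies $p+\nabla f(p)=s\cos\psi\,u$.*

*Proof.* By scaling, take $s=1$. If $\psi=0$, take $f=0$. Otherwise set

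$$e_\pm=\frac{p\pm v}{\|p\pm v\|},\qquad g_\pm(\theta)=\langle e_\pm,\theta\rangle-\gamma\sqrt{1+\|\theta\|^2},\qquad f_\pm=\tfrac12\max\{g_\pm,0\}^2.$$

Both $g_\pm$ are negative on $\mathcal Z_\gamma$. The gradients of $f_\pm$ are locally Lipschitz. Where $g_\pm>0$, the Hessian is $\nabla g_\pm\nabla g_\pm^{\mathrm T}+g_\pm\nabla^2g_\pm$. Since $g_\pm\le\|\theta\|$, almost everywhere

$$-\gamma I\preceq\nabla^2f_\pm\preceq(1+\gamma)^2I.$$

The vectors $\nabla f_\pm(p)$ lie in the plane of $u,v$. As $\gamma\to0$, they converge to the linearly independent vectors $(p\pm v)/2$. Hence there are coefficients $t_\pm\to\sin\psi$, depending only on $\psi,\gamma$, with

$$t_-\nabla f_-(p)-t_+\nabla f_+(p)=-\sin\psi\,v.$$

Take $f=t_-f_--t_+f_+$. For small $\gamma$, both coefficients are positive, and almost everywhere

$$\|\nabla^2f\|\le\max\{t_-,t_+\}\big((1+\gamma)^2+\gamma\big)\le\sin\beta.\qquad\square$$

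### B.3 THE INTERNAL DISTRIBUTION

Throughout, $D=\lfloor N/2\rfloor$, and $E$ is a fixed $D$-dimensional coordinate subspace. In this section and the next, $k\ge2$ and $N\le n\le c_0d$, with $c_0=c_0(k)$ small.

We start from the classical worst case for Krylov methods (cf. Greenbaum, 1979).

**Lemma 10.** *There are a symmetric tridiagonal $J\in\mathbb R^{k\times k}$ with spectrum in $[1,\kappa_I]$ and a unit vector $\zeta$ such that $\zeta_k=\sin\alpha_{k-1}$ and $J\zeta=\sigma e_1$ for some $0<\sigma\le\kappa_I$.*

*Proof.* Put $\tau=\sin\alpha_{k-1}$. Choose $t_0<\dots<t_{k-1}$ in $[1,\kappa_I]$ with $\pi_{k-1}(t_i)=(-1)^i\tau$. Let $\ell_i$ be the corresponding Lagrange basis polynomial evaluated at $0$. Its sign is $(-1)^i$, so $1=\pi_{k-1}(0)=\tau\sum_i|\ell_i|$.

Define unit vectors $z_i=\sqrt{\tau|\ell_i|}$ and $z_i'=(-1)^iz_i$, and let $G=\operatorname{diag}(t_i)$. Then

$$\langle z',G^jz\rangle=\tau\sum_i\ell_it_i^j=\begin{cases}\tau&j=0,\\0&1\le j<k.\end{cases}$$

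Apply Gram–Schmidt to $Gz,\dots,G^kz$, which are independent by the Vandermonde determinant. In the resulting basis, $G$ is tridiagonal. The first basis vector is proportional to $Gz$, and the last can be taken to be $z'$. Let $J,\zeta$ represent $G,z$ in this basis. □

Split $\mathbb R^d$ into $k-1$ blocks of dimension $m=\lfloor(d-D)/(k-1)\rfloor$, a $k$-th block $E$, and leftover coordinates. Draw independent uniform matrices $V_1,\dots,V_{k-1}\in\mathbb R^{m\times D}$ with orthonormal columns, and put $V_k=I_D$. Independently draw $u$ uniformly from the unit sphere of $E$. For $0<r\le1$, define blockwise

$$\Sigma_{ii}=J_{ii}I,\qquad\Sigma_{ij}=J_{ij}V_iV_j^{\mathrm T}\ \ (i\ne j),\qquad\theta^*=r(\zeta_iV_iu)_{i\le k}. \tag{12}$$

On the leftover coordinates, $\Sigma$ is the identity and $\theta^*$ is zero.

On the ranges of the $V_i$, the matrix $\Sigma$ acts as $J\otimes I_D$. Its other eigenvalues are among $1$ and the $J_{ii}$. Thus Assumption 1 holds. Moreover,

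$$\theta^*=r(\sin\alpha_{k-1}\,u+\cos\alpha_{k-1}\,v),$$

where $v\perp E$ is a unit vector in the span of the block vectors $V_iu$, $i<k$.

### B.4 THE INFORMATION IN THE INTERNAL SAMPLE

In (12), the label is correlated only with the first block, while $u$ lies in the last. The next lemma shows that each link between them costs a factor $n/d$.

**Lemma 11.** *Under (12), $I(u;S)\le Cr^2\big(n(n/d)^{k-1}+1\big)$, where $C$ depends only on $k,\kappa_I$.*

*Proof.* **Reduction to a posterior mean.** We pass through Fisher information, as in Aras et al. (2019). Let $X_i$ be block $i$ of the design matrix $X$, and put $Z=\sum_i\zeta_iX_iV_i$. The label vector is $y=rZu+\xi$, and the law of $(X,V)$ does not depend on $u$.

Fix $u$ and a unit vector $h\in E$ orthogonal to it. The score in direction $h$ is

$$\partial_h\log p(S\mid u)=r\,\mathbb E[\langle\xi,Zh\rangle\mid S].$$

Let $\mathcal V$ denote the restrictions of all the $V_i$ to $h^\perp$. The pair $(X,\mathcal V)$ determines $Zu$, so conditioning on $(S,\mathcal V)$ is the same as conditioning on $(X,\mathcal V,\xi)$. Since $\xi$ is independent of $(X,V)$, Jensen's inequality gives

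$$\mathbb E(\partial_h\log p(S\mid u))^2\le r^2\,\mathbb E\big\|\mathbb E[Zh\mid X,\mathcal V]\big\|^2. \tag{13}$$

Apply (F2) to $u\mapsto p(S\mid u)$ and integrate over $S$. There are $D-1$ tangent directions, so $I(u;S)$ is at most half of any uniform bound on (13).

**The posterior.** Condition on $\mathcal V$. For $i<k$, the vectors $v_i=V_ih$ are independent, and each is uniform on the unit sphere of $H_i=(V_i(h^\perp))^\perp\subset\mathbb R^m$. These spaces have dimension $m'=m-D+1$, which is at least $\max\{d/k,2n\}$ for small $c_0$. Set $H_k=\mathbb Rh$ and $v_k=h$.

Let $Y_i$ be the design restricted to $H_i$. The space $\bigoplus_iH_i$ is invariant under $\Sigma$, and the restriction of $\Sigma$ to its complement is determined by $\mathcal V$. Hence the rest of $X$ is independent of $(Y,v_1,\dots,v_k)$. A bar will denote conditional expectation given $(Y,\mathcal V)$.

Define vectors in $\mathbb R^n$ by

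$$z_i=Y_iv_i,\qquad s_i=\sum_j(J^{-1})_{ij}z_j,\qquad o_i=z_i-J_{ii}s_i=\sum_{j:|j-i|=1}J_{ij}s_j.$$

The rows of $(z_1,\dots,z_k)$ are independent $\mathcal N(0,J)$ vectors. Thus $z_i$ is uncorrelated with $s_j$ for $j\ne i$, and so $z_i$ and $o_i$ are independent. Since $J\zeta=\sigma e_1$, we have $Zh=\sigma s_1$. It remains to bound $\bar s_1$.

The determinant of the covariance does not depend on the $v_i$. Their posterior density is therefore proportional to $e^U$, where

$$U=-\frac12\sum_{i,j}(J^{-1})_{ij}\langle z_i,z_j\rangle+\frac12\sum_i\frac{\|z_i\|^2}{J_{ii}},\qquad\nabla_{v_i}U=\frac{Y_i^{\mathrm T}o_i}{J_{ii}}.$$

**Decay along the chain.** For $i<k$, integration by parts on the sphere gives

$$(m'-1)\bar v_i=\overline{(I-v_iv_i^{\mathrm T})\nabla_{v_i}U}.$$

Multiply by $Y_i/(m'-1)$ and subtract $\bar o_i$. This yields

$$J_{ii}\bar s_i=W_i\bar o_i-\Gamma_i,\qquad W_i=\frac{Y_iY_i^{\mathrm T}}{(m'-1)J_{ii}}-I_n,\qquad\Gamma_i=\frac{\overline{z_i\langle z_i,o_i\rangle}}{(m'-1)J_{ii}}. \tag{14}$$

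Each $Y_i$ has independent $\mathcal N(0,J_{ii})$ entries. By (F3), the $L^q$ norm of $\|W_i\|$ is at most $C_q\sqrt{n/d}$. Given $z_i$, the variable $\langle z_i,o_i\rangle$ is centered Gaussian with variance at most $C\|z_i\|^2$. By Jensen's inequality, the $L^q$ norm of $\|\Gamma_i\|$ is therefore at most $C_qn/d\le C_q$.

Put $A_i=\max_{j\le i}\|\bar s_j\|$. Equation (14) and Hölder's inequality give

$$\|A_i\|_{L^q}\le C_q\sqrt{n/d}\,\|A_{i+1}\|_{L^{2q}}+C_q\qquad(i<k).$$

Also $\|A_k\|_{L^q}\le C_q\sqrt n$. Iterating $k-1$ times from $q=2$, we obtain

$$\mathbb E\|\bar s_1\|^2\le C\big(n(n/d)^{k-1}+1\big).$$

Together with (13), this proves the lemma. □

**Lemma 12.** *Fix $\gamma\in(0,1)$ and $k\ge2$. There are $c,C>0$, depending only on $\gamma,k,\kappa_I$, such that the following holds for $C\le N\le d$. In each case below there is a prior over internal distributions satisfying Assumption 1 and over unit vectors $u\in E$, $v\perp E$, with $\theta^*=r(\sin\alpha\,u+\cos\alpha\,v)$. Under this prior, any list of at most $e^{cN}+1$ vectors computed from $S$ and independent randomness lies entirely in $\mathcal Z_\gamma$ with probability at least $1-\gamma$.*

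- *(a) $\alpha=\pi/2$ and $r^2=c\min\{1,N/n\}$.*
- *(b) $\alpha=0$ and $r^2=c\min\{1,d/n\}$.*
- *(c) $\alpha=\alpha_{k-1}$ and $r^2=c\min\{1,\lambda_k(n)\}$, provided $N\le n\le cd$.*

*Proof.* In (a) and (b), take $\Sigma=I$ and independent uniform $u,v$. One of the two is independent of $S$. The other has mutual information at most $nr^2/2$, by comparison with the model $\theta^*=0$. This is at most $cN/2$ for $u$ in (a), and at most $cd/2$ for $v$ in (b). The two spheres lie in spaces of dimensions $D\ge N/3$ and $d-D\ge d/2$. Apply Lemma 8 to each with threshold $\gamma/\sqrt2$, taking $c$ small and then $C$ large.

In (c), use (12). Lemma 11 gives $I(u;S)\le C'(cN+1)$, with $C'$ independent of $c$.

Next, condition on $u$ and on the restrictions of all the $V_i$ to $u^\perp$. Each $V_iu$, $i<k$, is then uniform on a sphere in dimension $m'\ge d/k$. For any two values of these vectors, the covariances differ by a matrix of rank at most $2k$, and both have spectrum in $[1,\kappa_I]$. The optima differ by at most $2$. The single-sample KL divergence is therefore at most $C'$, and the conditional mutual information between $V_iu$ and $S$ is at most $C'n\le C'cd$.

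Apply Lemma 8 with threshold $\gamma/\sqrt k$ to $u$ and, conditionally, to each $V_iu$. For small $c$ and large $C$, the $k$ failure probabilities sum to at most $\gamma$. These $k$ vectors are orthonormal and their span contains $u$ and $v$, which proves the claim. □

### B.5 PROOF OF THEOREM 5

*Proof.* **Upper bounds.** For $\rho>\rho_k$, use Theorem 3. For $\rho<\rho_\infty$, return $0$ if $n<2d+2$. Otherwise use ordinary least squares, whose mean squared error is $\operatorname{tr}(\Sigma^{-1})/(n-d-1)\le2d/n$.

**Lower bounds.** Consider any case of Lemma 12 with $\rho\cos(\alpha+\beta)<1$. Choose $\psi\in[0,\beta)$ so that

$$0<\alpha+\psi\le\pi/2,\qquad\rho\cos(\alpha+\psi)<1.$$

If $\alpha+\beta>\pi/2$, take $\psi=\pi/2-\alpha$. Otherwise take $\psi$ close to $\beta$. Fix $\gamma$ small enough for Lemma 9 and for $(1-\gamma)^2>\rho\cos(\alpha+\psi)$. Draw the internal distribution from the prior of Lemma 12.

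Let

$$p=r\sin(\alpha+\psi)(\cos\psi\,u+\sin\psi\,v),$$

so that $\|p-\theta^*\|=r\cos(\alpha+\psi)$. Take $f$ from Lemma 9.

Let $a_1,\dots,a_N$ list the vectors $\pm\sqrt D\,e_i$, where the $e_i$ form an orthonormal basis of $E$. Repeat one vector if $N$ is odd. Their convex hull contains the unit ball of $E$. Define

$$l_j(\theta)=\frac{\kappa_E+1}2\Big(\frac12\|\theta\|^2+f(\theta)-\langle a_j,\theta\rangle\Big).$$

Each $l_j$ lies in $\mathcal F(\kappa_E)$. Since $p+\nabla f(p)$ belongs to the unit ball of $E$, some mixture is minimized at $p$. Therefore

$$\mathrm{OPT}\le r\cos(\alpha+\psi). \tag{15}$$

Now run the procedure on the true sample $S$, but answer its queries with $f$ replaced by $0$. Its queries and output form a list of at most $Q+1$ vectors, computed from $S$ and its own randomness. With probability at least $1-\gamma$, the whole list lies in $\mathcal Z_\gamma$. On this event every answer is also correct for the true losses, so the true run is identical.

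Any $\hat\theta\in\mathcal Z_\gamma$ satisfies

$$\|\hat\theta-\theta^*\|^2\ge\|\hat\theta\|^2-2\gamma r\|\hat\theta\|+r^2\ge(1-\gamma^2)r^2.$$

Averaging over the prior and using (15),

$$\mathcal R(\rho)\ge\big((1-\gamma)^2-\rho\cos(\alpha+\psi)\big)r\ge cr.$$

It remains to select the case, using one $\gamma$ small enough for all cases involved. If $\rho<\rho_\infty$, use (b). If $\rho_k<\rho<\rho_{k-1}$ with $k\ge2$ and $N\le n\le cd$, use (c). In all remaining situations, $\min\{1,\lambda_k(n)\}\le C\min\{1,N/n\}$, and (a) suffices. □

### B.6 PROOF OF COROLLARY 6

*Proof.* With $s=\frac{\sqrt{\kappa_I}+1}{\sqrt{\kappa_I}-1}$,

$$\sin\alpha_j=\frac2{s^j+s^{-j}},\qquad\cos\beta=\frac2{\kappa_E^{1/2}+\kappa_E^{-1/2}}.$$

Thus $\alpha_j+\beta<\pi/2$ for $j>\chi$, and $\alpha_j+\beta>\pi/2$ for $j<\chi$. For $k=\lceil\chi\rceil$, Theorem 5 applies with $\rho=\rho_k+1$. Its hard instances use $\psi=\pi/2-\alpha$, so they have $\mathrm{OPT}=0$ by (15).

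The optimal error on such instances is therefore of order $\sqrt{\min\{1,\lambda_k(n)\}}$. Since $\lambda_k(n)\asymp N/n+Nd^{k-1}/n^k$, solving for $n$ gives the result. □

**Comments.** In case (c), the external gradients at $0$ lie in $E$, while $\Sigma\theta^*,\dots,\Sigma^{k-1}\theta^*$ are orthogonal to $E$. Matching fewer than $k$ exact internal gradient steps therefore never leaves the origin, whatever the step sizes.

## C PROOF OF PROPOSITION 7

*Proof.* Let $\theta_{\mathbf w^*}=\theta^*$, and fix a small $\delta>0$. Query all gradients at $0$, and give $\mathbb R^N$ the norm

$$|z|=\Big\|\sum_jz_j\nabla l_j(0)\Big\|+\kappa_E\|z\|_1.$$

The probability vectors with $\|\nabla l_{\mathbf w}(0)\|\le\kappa_E$ include $\mathbf w^*$ and lie in a ball of radius $2\kappa_E$ in this norm. They have a $\delta$-net of size at most $(1+4\kappa_E/\delta)^N$. The net point nearest to $\mathbf w^*$ satisfies

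$$\|\theta_{\mathbf w}-\theta^*\|\le\|\nabla l_{\mathbf w}(\theta^*)-\nabla l_{\mathbf w^*}(\theta^*)\|\le|\mathbf w-\mathbf w^*|\le\delta.$$

Every net point has $\|\theta_{\mathbf w}\|\le\kappa_E$, so a constant number of gradient steps approximates its minimizer within $\delta$. Project these candidates onto the unit ball. One of them is within $2\delta$ of $\theta^*$.

Return the candidate with the smallest mean squared residual on $S$. For each candidate $\theta$, this residual has the law of $(1+\|\Sigma^{1/2}(\theta-\theta^*)\|^2)\chi_n^2/n$. If $n\ge C_\delta N$, chi-square concentration and a union bound put all these values within $\delta$ of their means, with probability at least $1-\delta$. Hence

$$\mathbb E\|\hat\theta-\theta^*\|\le\sqrt{4\kappa_I\delta^2+2\delta}+2\delta,$$

which is at most $\varepsilon$ for small $\delta$. □
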